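# The Rate Region of Two-Layer Hierarchical Coded Caching Within a Constant Factor, with No Additive Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical coded caching, a server reaches its users through a layer of mirrors, and both the mirrors and the users have caches. Karamchandani, Niesen, Maddah-Ali, and Diggavi characterized the feasible pairs of server and mirror rates up to a multiplicative and an additive gap. The additive gap hides the interaction between the two layers.

We remove the additive gap. For the two-layer network with equal memories within each layer, worst-case requests, and large files, we determine the whole rate region within a universal constant factor. The result holds for any numbers of files, mirrors, and users, and the converse covers arbitrary nonlinear codes. Our factor is 2000 and is not optimized. The main step is a lower bound that couples the two rates. For instance, when every cache holds half of the library and the server rate is at most one half, the optimal mirror rate is of the order of the inverse of the server rate, capped by the number of files and the number of users per mirror.

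## I. Introduction

Content delivery networks relieve congested links by storing content near users before it is requested. Maddah-Ali and Niesen [1], [2] showed that stored content can also serve as side information, so that one coded transmission helps many users at once. For a single layer of caches, the optimal rate is now known within a factor of about two [3].

Caches are often deployed in several layers. Karamchandani, Niesen, Maddah-Ali, and Diggavi [4] introduced a two-layer model, with rate $R_1$ from a server to a set of mirrors and rate $R_2$ from each mirror to its users. With at least as many files as users, they gave an achievable region $\mathcal R_C$ and proved that the feasible region $\mathcal R^\star$ satisfies
$$\mathcal R_C\subseteq\mathcal R^\star\subseteq c_1\mathcal R_C-c_2,\qquad c_1=1/60,\quad c_2=16 .$$
Zhang et al. [5] improved the scheme and obtained $c_1=1/48$ and $c_2=4$. Wang et al. [6] gave a constant-factor result for a scalar objective, the delivery delay. Kong, Wu, and Cheng [7] found the optimal $R_1$ under uncoded placement at certain memory sizes, and Pandey, Rajput, and Rajan [8] constructed schemes with coded placement. Tension between the two rates has also been considered before; see reference 14 of [7], which we have not consulted. We know of no published approximation of the whole region by a constant factor alone.

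Two questions remain. Is the scheme of [4] still nearly optimal when a rate is small enough to be swallowed by $c_2$? And how much must $R_2$ grow as $R_1$ is driven to zero? The outer bounds of [4], [5] constrain the two rates separately, and no bound of that form can eliminate $c_2$ (see Example 1).

We answer both questions up to constants. We prove a lower bound on $R_2$ in terms of $R_1$, and deduce that the theorem of [4] holds with $c_1=1/2000$ and $c_2=0$. After a standard modification of the scheme, the result also holds with fewer files than users.

The converse uses conditionally independent copies of the user caches. Copying is due to Zhang and Yeung [9] and was formalized by Dougherty, Freiling, and Zeger [10]; see [11] for its direct use in converses. Exposing users one at a time under random requests is familiar from single-layer converses [3], [12], and the resulting recursions resemble the analysis of greedy submodular maximization [13]. The difficulty here is that each copy must be conditioned on server messages, and each such message has a cost. Our contribution is a construction that keeps this cost within a constant factor for any number of users.

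Sections II and III give the model and the known schemes. Section IV states the results, Section V proves achievability, and Section VI assembles the proof of the main theorem. The lower bounds are proved in Appendices A and B, and the gap is evaluated in Appendix C.

## II. Problem Setting

A server holds $N$ independent uniform files of $F$ bits each. It is connected by an error-free broadcast link to $K_1$ mirrors, and each mirror has its own error-free broadcast link to $K_2$ users. Each mirror stores $M_1F$ bits and each user stores $M_2F$ bits, where $0\le M_1,M_2\le N$.

In the *placement phase*, the caches are filled with arbitrary functions of the files. In the *delivery phase*, each user requests one file. The server sends at most $R_1F$ bits. Each mirror then sends at most $R_2F$ bits, computed from its cache and the server message. Each user decodes from its cache and the message of its mirror. The delivery maps may depend on all requests, and the code may use randomness independent of the files.

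A pair $(R_1,R_2)$ is *feasible* if there are codes whose error probability tends to zero as $F\to\infty$ for every choice of requests. The *feasible rate region* $\mathcal R^\star$ is the closure of the set of feasible pairs.

We write $[n]=\{1,\dots,n\}$, $[x]^+=\max\{x,0\}$, and
$$a=\frac{M_1}N,\qquad m=\frac{M_2}N,\qquad b=1-a,\qquad \mu=1-m,\qquad \delta=a+m-1,$$
$$J_1=\min\{K_1K_2,N\},\qquad J_2=\min\{K_2,N\}.$$
Inside a minimum, a quotient with denominator zero is read as $+\infty$.

## III. Preliminaries

Suppose $K$ receivers on one broadcast link each cache a random fraction $p$ of every file. The coded delivery of [2] has rate
$$r(p,K)=\frac{1-p}{p}\bigl(1-(1-p)^K\bigr)\le(1-p)\min\{K,1/p\},\tag{1}$$
with $r(0,K)=K$. For $p\ge1$ we set $r(p,K)=0$. A second procedure in [2], which we call *parity delivery*, sends $(1-p)F+o(F)$ random parities of each requested file.

Two schemes for the two-layer network are built from (1) in [4].

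* In *scheme A*, each mirror decodes the files of its users and re-encodes them. The rates are $\bigl(K_2\,r(a,K_1),\ r(m,K_2)\bigr)$.
* In *scheme B*, the server codes directly for all users, and the mirrors forward the relevant sums without using their caches. The rates are $\bigl(r(m,K_1K_2),\ r(m,K_2)\bigr)$.

Give scheme A a fraction $\alpha$ of each file, all of the mirror memory, and a fraction $\beta$ of each user memory. Give the rest to scheme B. By [4], this achieves
$$R_1(\alpha,\beta)=\alpha K_2\,r\Bigl(\frac a\alpha,K_1\Bigr)+(1-\alpha)\,r\Bigl(\frac{(1-\beta)m}{1-\alpha},K_1K_2\Bigr),$$
$$R_2(\alpha,\beta)=\alpha\,r\Bigl(\frac{\beta m}\alpha,K_2\Bigr)+(1-\alpha)\,r\Bigl(\frac{(1-\beta)m}{1-\alpha},K_2\Bigr).$$
The region $\mathcal R_C$ is the set of these pairs for $\alpha,\beta\in[0,1]$, plus $\mathbb R_+^2$.

## IV. Main Results

Let $f_J(v,x)=[v-x]^+\min\{J,v/x\}$. For $\alpha,\beta\in[0,1]$, define
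$$\bar R_1(\alpha,\beta)=[\alpha-a]^+\min\{J_1,K_2\alpha/a\}+f_{J_1}\bigl(1-\alpha,(1-\beta)m\bigr),\tag{2a}$$
$$\bar R_2(\alpha,\beta)=f_{J_2}(\alpha,\beta m)+f_{J_2}\bigl(1-\alpha,(1-\beta)m\bigr).\tag{2b}$$
Let $\bar{\mathcal R}$ be the set of these pairs, plus $\mathbb R_+^2$.

**Theorem 1.** *For all $N,K_1,K_2\ge1$ and $M_1,M_2\in[0,N]$,*
$$\bar{\mathcal R}\subseteq\mathcal R^\star\subseteq\tfrac1{2000}\,\bar{\mathcal R}.$$
*If $N\ge K_1K_2$, then also*
$$\mathcal R_C\subseteq\mathcal R^\star\subseteq\tfrac1{2000}\,\mathcal R_C .$$

Thus every feasible pair is matched within a constant factor on both links at once, however small either rate is. The parameters $(\alpha,\beta)$ must depend on the pair being matched. The reason is the following bound.

**Theorem 2.** *For the same range of parameters, every $(R_1,R_2)\in\mathcal R^\star$ satisfies*
$$R_2\ \ge\ \frac{1}{1800}\Bigl(1-\frac{M_2}{N}\Bigr)\min\Bigl\{K_2,\ N,\ \frac{N-M_2}{M_1+M_2-N+1000\,NR_1}\Bigr\}.$$

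The denominator is nonnegative by Lemma 1. Up to the constant 1000, it bounds how much the contents of a mirror and of a user can overlap. Theorem 2 says that no code obtains a large multicasting gain on the second link without such overlap.

**Example 1.** Let $M_1=M_2=N/2$ and $0\le R_1\le1/2$. Let $R_2^\star(R_1)$ be the least $R_2$ with $(R_1,R_2)\in\mathcal R^\star$. The choice $(\alpha,\beta)=(1/2,R_1)$ gives $\bar R_1\le R_1$ and $\bar R_2\le\frac12\min\{J_2,1/R_1\}+R_1$. Together with Theorem 2, this yields
$$\frac1{3600}\min\Bigl\{J_2,\frac1{2000R_1}\Bigr\}\le R_2^\star(R_1)\le\min\Bigl\{J_2,\frac1{R_1}\Bigr\}.$$
Up to constants, the boundary of the region is a truncated hyperbola.

Both $(0,J_2)$ and $(1/2,2)$ lie in $\mathcal R^\star$, so bounds that treat the rates separately cannot exclude $(0,2)$. Yet $R_2^\star(0)$ grows linearly in $J_2$. The absence of tension found in [4] therefore depends on the additive gap.

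**Remark.** For large rates, the factor 2000 is weaker than the factors in [4], [5]. Our elementary estimates cover that range as well. Appendix C shows that for every $(R_1,R_2)\in\mathcal R^\star$, some $(\alpha,\beta)$ gives $\bar R_1\le36R_1+12$ and $\bar R_2\le18R_2$. In the notation of Section I, this allows $c_1=1/36$ and $c_2=1/3$.

## V. Caching Schemes

We show that the pairs (2) are achievable. In schemes A and B, we allow parity delivery in place of coded delivery. Below, $p<1$ is the fraction cached by the receivers in question; if $p\ge1$, they need no transmission.

### A. Caching Scheme A

The mirrors decode, so the procedure can be chosen separately on each link. By (1), the better procedure has rate at most $(1-p)\min\{J_1,K_2/p\}$ on the first link. On the second link it has rate at most $(1-p)\min\{J_2,1/p\}$.

### B. Caching Scheme B

If $N\ge\min\{K_1K_2,1/p\}$, use coded delivery. Otherwise use parity delivery, with each mirror forwarding the parities of the at most $J_2$ files that its users request. In either case, link $i$ has rate at most $(1-p)\min\{J_i,1/p\}$ for $i=1,2$.

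### C. Combined Scheme

Split the files and memories as in Section III. In scheme A, the cached fractions are $a/\alpha$ at the mirrors and $\beta m/\alpha$ at the users. In scheme B, the cached fraction is $(1-\beta)m/(1-\alpha)$. Weighting the rates above by $\alpha$ and $1-\alpha$ gives (2).

## VI. Proof of Theorem 1

### A. Proof of the Inner Bounds

Section V shows that $\bar{\mathcal R}\subseteq\mathcal R^\star$. The inclusion $\mathcal R_C\subseteq\mathcal R^\star$ is the result of [4] recalled in Section III.

### B. Proof of the Outer Bounds

Let $(R_1,R_2)\in\mathcal R^\star$. Appendix A gives cut-set bounds on each rate, and Appendix B proves Theorem 2. From these bounds, Appendix C finds $(\alpha,\beta)$ with
$$\bar R_1(\alpha,\beta)\le2000R_1,\qquad\bar R_2(\alpha,\beta)\le2000R_2.\tag{3}$$
Hence $\mathcal R^\star\subseteq\frac1{2000}\bar{\mathcal R}$.

If $N\ge K_1K_2$, then (1) gives $R_i(\alpha,\beta)\le\bar R_i(\alpha,\beta)$ for $i=1,2$. Thus $\bar{\mathcal R}\subseteq\mathcal R_C$, and the second statement follows. ∎

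## Appendix A. Cut-Set Lower Bounds

We put the cut-set bounds of [1], [4] in a convenient form. Set
$$\sigma_1=\min\{J_1,\ 2b/m,\ K_2/a\},\qquad\sigma_2=\min\{J_2,\ 1/m\}.$$

**Lemma 1.** *Every $(R_1,R_2)\in\mathcal R^\star$ satisfies:*

* *(a) $R_1\ge b-m=-\delta$ and $R_2\ge\mu$;*
* *(b) $R_1\ge b\sigma_1/36$ if $\sigma_1\ge12$;*
* *(c) $R_2\ge\sigma_2/9$ if $\sigma_2\ge3$, and $R_2\ge\mu\sigma_2/9$ always.*

*Proof.* Take $s\le J_1$ users attached to $\lceil s/K_2\rceil$ mirrors. The caches of these users and mirrors, together with $\lceil N/s\rceil$ suitable server messages, determine all files. Similarly, the caches of $s\le J_2$ users of one mirror, together with $\lceil N/s\rceil$ messages of that mirror, determine all files. Therefore
$$\lceil N/s\rceil R_1\ge N\bigl(1-\lceil s/K_2\rceil a-sm\bigr),\qquad\lceil N/s\rceil R_2\ge N(1-sm).$$
Taking $s=1$ gives (a). For the other parts we use $\lceil N/s\rceil\le2N/s$.

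For (b), take an integer $s\in[\sigma_1/12,\sigma_1/6]$. Then $sm\le2bs/\sigma_1$. If $s\le K_2$, then $1-\lceil s/K_2\rceil a=b$. If $s>K_2$, then $\lceil s/K_2\rceil a\le2s/\sigma_1$. In both cases
$$R_1\ge\tfrac s2\,b\,(1-4s/\sigma_1)\ge b\sigma_1/36 .$$

For (c) with $\sigma_2\ge3$, an integer $s\in[\sigma_2/3,2\sigma_2/3]$ gives $R_2\ge\frac s2(1-s/\sigma_2)\ge\sigma_2/9$. When $\sigma_2<3$, the last claim follows from (a). ∎

## Appendix B. Joint Lower Bound on $R_1$ and $R_2$

This appendix proves Theorem 2. We build copies of $s$ users that can all decode from one mirror message, which limits what they jointly reveal about the library. We then show that suitably chosen copies must reveal a constant fraction of $N-M_2$. This is done first for a small block of users, and the blocks are then merged recursively.

### A. Reduction to Zero Error

Take a code for a feasible pair. There are finitely many choices of requests, so we can fix the randomness of the code such that, with probability $1-o(1)$ over the files, no user errs for any of them. On the exceptional event, let the server and the mirrors send the entire library, marked by a flag.

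The modified code is deterministic and never errs. Its messages have *entropy* at most $(R_i+o(1))F$, and we use only these entropy bounds. We measure entropy in units of $F$ bits and suppress the $o(1)$. This is harmless: our final inequality (12) is affine in $(R_1,R_2)$ with coefficients independent of $F$, so it passes to the limit and to the closure $\mathcal R^\star$.

Let $W$ be the library, $S$ the cache of the first mirror, and $Z_1,\dots,Z_s$ the caches of $s\le K_2$ of its users. All other users always request the first file.

Cover the library by $n$ *bundles* $A_1,\dots,A_n$, each a tuple of $q=\lceil N/n\rceil$ files. A *demand* is a vector $d\in[n]^s$, and it is served by $q$ ordinary deliveries. Let $X_d$ and $Y_d$ collect the resulting messages of the server and of the first mirror. Then:

* $H(X_d)\le qR_1$ and $H(Y_d)\le qR_2$;
* $Y_d$ is a function of $(S,X_d)$;
* $A_{d_k}$ is a function of $(Z_k,Y_d)$.

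For a set $\mathcal E$ of demands, put $T_{\mathcal E}=(S,(X_d)_{d\in\mathcal E})$. Fix an integer $\Omega$, and let
$$\lambda=N\delta+(N+q\Omega)R_1.\tag{4}$$

### B. Replicas

A *replica* is a triple $(k,i,\mathcal E)$, where the *list* $\mathcal E$ is a set of at most $\Omega$ demands containing some $d$ with $d_k=i$. To generate its output, draw a new library $W'$ from the conditional law of $W$ given the observed value of $T_{\mathcal E}$. The output is
$$(Z_k',A_i')=\bigl(Z_k(W'),A_i(W')\bigr).$$
The libraries $W$ and $W'$ give the same $Y_d$ for every $d\in\mathcal E$. Consequently,
$$A_i'\text{ is a function of }(Z_k',Y_d)\quad\text{whenever }d\in\mathcal E\text{ and }d_k=i.\tag{5}$$

A *probe* $\mathcal P$ is a finite multiset of replicas. Outputs of replicas are always generated conditionally independently given $W$. Write $C_{\mathcal P}$ for the output of $\mathcal P$ and $+$ for multiset union, and define
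$$h(\mathcal P)=I(C_{\mathcal P};W),\qquad h(\mathcal P\mid\mathcal Q)=h(\mathcal P+\mathcal Q)-h(\mathcal Q).$$
By conditional independence,
$$h(\mathcal P\mid\mathcal Q)=I(C_{\mathcal P};W\mid C_{\mathcal Q})=H(C_{\mathcal P}\mid C_{\mathcal Q})-H(C_{\mathcal P}\mid W).$$
Hence $h(\mathcal P\mid\mathcal Q)$ is nonnegative, nonincreasing in $\mathcal Q$, and subadditive in $\mathcal P$.

**Lemma 2.**

* *(a) If $|\mathcal E|\le\Omega$, then $I(Z_k;T_{\mathcal E})\le\lambda$.*
* *(b) If $\mathcal P=\{(k,d_k,\mathcal E_k):k\in[s]\}$ and the demand $d$ lies in every $\mathcal E_k$, then $h(\mathcal P)\le qR_2+s\lambda$.*
* *(c) If $(k,i,\mathcal E)$ is a replica and all lists of $\mathcal Q$ are subsets of $\mathcal E$, then $h((k,i,\mathcal E)\mid\mathcal Q)\ge H(A_i\mid Z_k,C_{\mathcal Q})$.*
* *(d) For any random variable $V$, $\ \sum_{i=1}^nH(A_i\mid Z_k,V)\ge N\mu-I(V;W)$.*

*Proof.* (a) Let $X^\circ$ consist of $N$ ordinary server messages in which user $k$ requests each file once. Then $(Z_k,S,X^\circ)$ determines $W$, so
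$$I(Z_k;T_{\mathcal E})\le I(Z_k;T_{\mathcal E},X^\circ)=H(Z_k)+H(T_{\mathcal E},X^\circ)-N\le\lambda .$$

(b) Use (5), then the fact that $Y_d$ is a function of $W$, and then conditional independence:
$$h(\mathcal P)\le H(Y_d)+I(Z_1',\dots,Z_s';W\mid Y_d)\le qR_2+\sum_kI(Z_k';W).$$
Each summand equals $I(Z_k';T_{\mathcal E_k})=I(Z_k;T_{\mathcal E_k})$, which is at most $\lambda$.

(c) By (5), $A_i'$ is a function of $(Z_k',W)$. The left side is therefore at least
$$I(A_i';W\mid Z_k',C_{\mathcal Q})=H(A_i'\mid Z_k',C_{\mathcal Q}).$$
Given $T_{\mathcal E}$, the libraries $W$ and $W'$ have the same law, and each is independent of $C_{\mathcal Q}$. So $(Z_k',A_i',C_{\mathcal Q})$ and $(Z_k,A_i,C_{\mathcal Q})$ have the same law.

(d) The bundles cover the library, so the sum is at least $H(W\mid Z_k,V)\ge H(W\mid V)-M_2$. ∎

**Example 2 (zero server rate).** Take $s=K_2$, $n=N$, and $\Omega=N^s$, and let every list contain all demands. By (c) and (d), we can choose $d_1,d_2,\dots$ in turn so that the value $h_k$ of the first $k$ replicas satisfies $h_k\ge h_{k-1}+(N\mu-h_{k-1})/N$. At $R_1=0$, part (b) then gives
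$$R_2\ge N\mu\bigl(1-(1-1/N)^{K_2}\bigr)-K_2N\delta .$$
For $M_1=M_2=N/2$ and $N,K_2\ge3$, the right side is at least $19/18$. So $(0,1)$ is not feasible, as conjectured in [4, Example 2].

When $R_1>0$, such long lists make $\lambda$ far too large. We must work with $\Omega=O(n)$, and a short list carries information about the other users' requests. The remaining steps deal with this dependence.

### C. A Block of Users

From now on, $t\ge64$ is a power of four and $j$ is an integer with $t/64\le j\le t/4$. Set
$$s=jt,\qquad n=\Bigl\lfloor\frac{jt-j(j-1)/2}3\Bigr\rfloor,\qquad\Omega=4t(t+j),\qquad B_0=N\mu-n\lambda,\qquad B=\tfrac35B_0 .\tag{6}$$

Let $\mathcal U\subseteq[s]$. An *ensemble of width $w$ on $\mathcal U$* is a distribution on nonempty sets $\mathcal D$ of at most $w$ demands, with two properties:

* the demands in $\mathcal D$ have a common value $d_k(\mathcal D)$ in each coordinate $k\in\mathcal U$;
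* the vector $(d_k(\mathcal D))_{k\in\mathcal U}$ is uniform on $[n]^{\mathcal U}$.

A probe *fits $\mathcal D$ on $\mathcal U$* if it consists of one replica $(k,d_k(\mathcal D),\mathcal E_k)$ for each $k\in\mathcal U$, with $\mathcal E_k\supseteq\mathcal D$.

Random sets of demands and random probes are drawn independently of $W$. Information quantities are evaluated for a fixed draw, and $\mathbb E$ averages over the draw.

**Lemma 3.** *Let $|\mathcal U|=j$, and let $\mathcal D$ follow an ensemble of width $w\le4t$ on $\mathcal U$. Fix a set $\mathcal E$ of at most $(t-1)w$ demands, and a probe $\mathcal Q$ whose lists are subsets of $\mathcal E$. Put $\mathcal P(\mathcal D)=\{(k,d_k(\mathcal D),\mathcal E\cup\mathcal D):k\in\mathcal U\}$. Then*
$$\mathbb E\,h(\mathcal P(\mathcal D)\mid\mathcal Q)\ge\frac{B_0-h(\mathcal Q)}t .$$

*Proof.* Call the left side $\eta$. Relabel $\mathcal U$ as $[j]$, and put $P=C_{\mathcal Q}$. Define
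$$e_k(\mathcal D)=H\bigl(A_{d_k(\mathcal D)}\mid Z_k,P,C_{\mathcal P(\mathcal D)}\bigr).$$
Expand $h(\mathcal P(\mathcal D)\mid\mathcal Q)$ one replica at a time, and apply Lemma 2(c) to each term. Further conditioning only reduces entropy, so
$$\sum_{k=1}^j\mathbb E\,e_k(\mathcal D)\le\eta.\tag{7}$$

Draw $\mathcal D_0$ from the ensemble and write $d_k=d_k(\mathcal D_0)$. Given $\mathcal D_0$, draw $\mathcal D_1,\dots,\mathcal D_j$ independently, where $\mathcal D_k$ follows the ensemble conditioned on its first $k$ common coordinates being $d_1,\dots,d_k$. Each $\mathcal D_k$ has the ensemble as its marginal law. Moreover, $d_k$ is independent of $(\mathcal D_1,\dots,\mathcal D_{k-1})$.

Let $U_k$ be the output of $\mathcal P(\mathcal D_k)$, and let $V_k=(P,U_1,\dots,U_{k-1})$. By data processing and the chain rule,
$$h(\mathcal P(\mathcal D_0)\mid\mathcal Q)=I(U_0;W\mid P)\ge\sum_{k=1}^jI(U_0;U_k\mid V_k).\tag{8}$$
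Each term satisfies
$$I(U_0;U_k\mid V_k)\ge I(U_0;U_k\mid Z_k,V_k)-I(U_0;Z_k\mid U_k,V_k).$$

All the outputs depend on $W$ only through $T_{\mathcal F}$, where $\mathcal F=\mathcal E\cup\mathcal D_0\cup\dots\cup\mathcal D_j$. Since $|\mathcal F|\le(t+j)w\le\Omega$, the subtracted term is at most $I(Z_k;T_{\mathcal F})\le\lambda$.

For the other term, use the elementary inequality $I(U;U')\ge H(A)-H(A\mid U)-H(A\mid U')$, conditioned on $(Z_k,V_k)$. Since $d_k(\mathcal D_k)=d_k$, we get
$$I(U_0;U_k\mid V_k)\ge H(A_{d_k}\mid Z_k,V_k)-e_k(\mathcal D_0)-e_k(\mathcal D_k)-\lambda.\tag{9}$$

The index $d_k$ is uniform and independent of the probes that define $V_k$. By subadditivity, $\mathbb E\,I(V_k;W)\le h(\mathcal Q)+(k-1)\eta$. Lemma 2(d) therefore gives
$$\mathbb E\,H(A_{d_k}\mid Z_k,V_k)\ge\frac{N\mu-h(\mathcal Q)-(k-1)\eta}n .$$
Average (8) and (9), and apply (7) twice:
$$\eta\ge\frac jn\bigl(B_0-h(\mathcal Q)\bigr)-\frac{j(j-1)}{2n}\,\eta-2\eta .$$
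The claim follows because $\eta\ge0$ and $3n+j(j-1)/2\le jt$. ∎

The auxiliary sets $\mathcal D_1,\dots,\mathcal D_j$ occur only in this analysis. They do not enter the lists of $\mathcal P(\mathcal D)$, which is what keeps those lists short.

### D. Merging Blocks

Let $g\in[t]$, $\omega\ge1$, and $\varphi\in[0,1]$. Call $(g,\omega,\varphi)$ *attainable* if the following holds. For every set $\mathcal U$ of $gj$ users and every ensemble on $\mathcal U$ of width at most $4t/\omega$, there is a random probe $\mathcal P$, jointly distributed with $\mathcal D$, that fits $\mathcal D$ on $\mathcal U$ and satisfies
$$\mathbb E\,h(\mathcal P\mid\mathcal Q)\ge\varphi\,\bigl(B-h(\mathcal Q)\bigr)\quad\text{for every fixed probe }\mathcal Q.\tag{10}$$
In contrast to Lemma 3, the probe $\mathcal Q$ is now arbitrary, and $\mathcal P$ does not depend on it. Attainability is preserved when $\omega$ increases. It is also preserved when $\varphi$ decreases, since the left side of (10) is nonnegative.

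**Lemma 4.** *The triple $(1,1,1/t)$ is attainable.*

*Proof.* Draw $\mathcal D^1,\dots,\mathcal D^t$ independently from the ensemble. Put
$$\mathcal P^l=\{(k,\ d_k(\mathcal D^l),\ \mathcal D^1\cup\dots\cup\mathcal D^l):k\in\mathcal U\},\qquad u_l=\mathbb E\,h(\mathcal P^1+\dots+\mathcal P^l).$$
Conditioning on the first $l-1$ draws and applying Lemma 3 gives $u_l\ge u_{l-1}+(B_0-u_{l-1})/t$, with $u_0=0$. If $B_0\ge0$, then $u_t\ge(1-1/e)B_0\ge B$. If $B_0<0$, then $u_t\ge B$ trivially.

Choose $l\in[t]$ uniformly and take $(\mathcal D,\mathcal P)=(\mathcal D^l,\mathcal P^l)$. For any $\mathcal Q$, subadditivity gives
$$t\,\mathbb E\,h(\mathcal P\mid\mathcal Q)\ge\mathbb E\,h(\mathcal P^1+\dots+\mathcal P^t\mid\mathcal Q)\ge B-h(\mathcal Q).\qquad∎$$

For an integer $L\ge1$, define $G_L(\psi)=\bigl(1-(1-\psi)^L\bigr)/L$.

**Lemma 5.** *If $(g_1,\omega_1,\varphi_1)$ and $(g_2,\omega_2,\varphi_2)$ are attainable and $g_1+g_2\le t$, then so is*
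$$\bigl(g_1+g_2,\ \ \max\{L\omega_1,\omega_2\},\ \ (1-1/L)\varphi_1+G_L(\varphi_2)\bigr).$$

*Proof.* Split $\mathcal U$ into sets $\mathcal U_1$ and $\mathcal U_2$ of sizes $g_1j$ and $g_2j$. Let $w$ be the width of the given ensemble.

Draw the common coordinates on $\mathcal U_1$ uniformly. Conditioned on them, the given ensemble is an ensemble of width $w$ on $\mathcal U_2$. The second hypothesis supplies a joint law of a set and a probe for this conditional ensemble. Draw $L$ independent pairs $(\mathcal D^l,\mathcal P^l)$ from that law.

Unconditionally, $\mathcal D^1\cup\dots\cup\mathcal D^L$ follows an ensemble of width $Lw$ on $\mathcal U_1$. Given this union, draw a probe $\mathcal P^0$ as supplied by the first hypothesis.

Finally, choose $l\in[L]$ uniformly and take $(\mathcal D,\mathcal P)=(\mathcal D^l,\mathcal P^0+\mathcal P^l)$. Then $\mathcal D$ has the required law, and $\mathcal P$ fits $\mathcal D$ on $\mathcal U$.

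Fix $\mathcal Q$. Put $B'=B-h(\mathcal Q)$ and $v_l=\mathbb E\,h(\mathcal P^1+\dots+\mathcal P^l\mid\mathcal Q)$. Condition on the coordinates in $\mathcal U_1$ and on the first $l-1$ pairs, and apply (10) with the probe $\mathcal Q+\mathcal P^1+\dots+\mathcal P^{l-1}$. This gives $v_l\ge v_{l-1}+\varphi_2(B'-v_{l-1})$, and hence $v_L\ge L\,G_L(\varphi_2)B'$.

On the other hand, monotonicity and subadditivity give
$$v_L\le\mathbb E\,h(\mathcal P^0\mid\mathcal Q)+\sum_{l=1}^L\mathbb E\,h(\mathcal P^l\mid\mathcal Q+\mathcal P^0).$$
Therefore
$$\begin{aligned}\mathbb E\,h(\mathcal P\mid\mathcal Q)&=\mathbb E\,h(\mathcal P^0\mid\mathcal Q)+\frac1L\sum_{l=1}^L\mathbb E\,h(\mathcal P^l\mid\mathcal Q+\mathcal P^0)\\&\ge\Bigl(1-\frac1L\Bigr)\mathbb E\,h(\mathcal P^0\mid\mathcal Q)+\frac{v_L}L\ \ge\ \Bigl[\Bigl(1-\frac1L\Bigr)\varphi_1+G_L(\varphi_2)\Bigr]B'.\qquad∎\end{aligned}$$

We now merge all $t$ blocks, choosing $L$ at each scale so that the losses are summable.

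**Lemma 6.** *The triple $(t,4t,1/6)$ is attainable.*

*Proof.* Suppose $(g,\omega,\varphi)$ is attainable and $cg\le t$. Apply Lemma 5 repeatedly, always with this triple as the first argument and the triple built so far as the second. This shows that $(cg,L\omega,\psi_c)$ is attainable, where
$$\psi_1=\varphi,\qquad\psi_{l+1}=(1-1/L)\varphi+G_L(\psi_l).$$
We call this a *$(c,L)$-step*. It multiplies $\omega$ by $L$ only once.

Since $\psi-L\psi^2/2\le G_L(\psi)\le\psi$ on $[0,1]$, we have $\psi_l\le l\varphi$. Using $\sum_{l<c}l^2\le c^3/3$, we obtain
$$c\varphi\Bigl(1-\frac1L-\frac{Lc^2\varphi}6\Bigr)\le\psi_c\le c\varphi.\tag{11}$$

*Small scales.* Suppose $t\ge256$, and put $g_0=t/256$. As long as $g_i>1$, define
$$c_i=\min\{2^{i+4},g_i\},\qquad L_i=2^{i+3},\qquad g_{i+1}=g_i/c_i .$$
All these numbers are powers of two. Let $\ell$ be the first index with $g_\ell=1$. Starting from Lemma 4, perform the $(c_i,L_i)$-steps for $i=\ell-1,\dots,0$.

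By (11), the input of step $i$ has $\varphi\le g_{i+1}/t$. Also $g_i/t\le2^{-8-4i}$ for $i<\ell$. The relative loss in (11) at step $i$ is therefore at most
$$\frac1{L_i}+\frac{L_ic_ig_i}{6t}\le2^{-i-3}+\frac{4^{-i}}{12}.$$
These losses sum to at most $\frac14+\frac19=\frac{13}{36}$. The final value of $\varphi$ is thus at least $\frac{23}{36}\cdot\frac1{256}>0.0024$.

For $i\le\ell-2$ we have $L_{i+1}=c_i$. So if $\ell\ge1$, the final value of $\omega$ is $\prod_iL_i=8g_0/c_{\ell-1}\le4g_0$. If $\ell=0$, it is $1$. In both cases $(t/256,\ t/64,\ 0.0024)$ is attainable.

*Large scales.* Now perform four $(4,4)$-steps, for which $\psi_{l+1}=\frac34\psi_1+G_4(\psi_l)$. The function $G_4$ is increasing, so we may round down at every stage:

| Step | $\psi_1$ | $\psi_2\ge$ | $\psi_3\ge$ | $\psi_4\ge$ |
|---|---|---|---|---|
| 1 | 0.0024 | 0.00419 | 0.00596 | 0.0077 |
| 2 | 0.0077 | 0.0133 | 0.0188 | 0.024 |
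| 3 | 0.024 | 0.0411 | 0.0566 | 0.069 |
| 4 | 0.069 | 0.113 | 0.146 | 0.168 |

This gives $(t,4t,0.168)$, and $0.168>1/6$.

For $t=64$, Lemma 4 gives $(1,1,0.0077)$, and the last three steps give $(64,64,0.168)$. ∎

### E. Proof of Theorem 2

Apply Lemma 6 to the ensemble $\mathcal D=\{d\}$ with $d$ uniform on $[n]^s$, and take $\mathcal Q$ empty. This gives $\mathbb E\,h(\mathcal P)\ge B/6$. Every realization of $\mathcal P$ satisfies the hypothesis of Lemma 2(b). Hence, for every choice (6) with $s\le K_2$, each point of $\mathcal R^\star$ satisfies
$$qR_2+s\lambda\ge\frac{N\mu-n\lambda}{10}.\tag{12}$$

Fix such a point. Put $x=\delta+1000R_1\ge0$ and $\sigma=\min\{K_2,N,\mu/x\}$. We must show that $R_2\ge\mu\sigma/1800$. By Lemma 1(a), we may assume that $\sigma>1800$.

For a given $t$, the permitted values of $s=jt$ are the multiples of $t$ from $t^2/64$ to $t^2/4$. The ranges for $t$ and $4t$ share an endpoint. So the permitted values start at 64, and consecutive values differ by a factor of at most two. We can therefore choose $t$ and $j$ with
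$$z=s/\sigma\in[1/30,\ 1/15].$$
In particular, $s\le K_2$.

Since $j(j-1)/2\le s/8$ and $s\ge64$,
$$\frac{9s}{32}\le\frac{7s/8-2}3\le n\le\frac s3\le\frac N{45}.$$
It follows that $N/q\ge\frac{45}{46}n\ge\frac{11}{40}s$. Consequently,
$$\frac{q\Omega}N\le\frac{160}{11}\Bigl(\frac tj+1\Bigr)\le\frac{160\cdot65}{11}<999 ,$$
and (4) gives $\lambda\le Nx\le N\mu/\sigma$.

Substituting this bound and $n\le s/3$ into (12) yields $qR_2\ge N\mu\bigl(\frac1{10}-\frac{31}{30}z\bigr)$. The bracket is positive, so
$$R_2\ge\frac{11}{40}\,\mu\sigma\,z\Bigl(\frac1{10}-\frac{31}{30}z\Bigr)\ge\frac{11}{40}\cdot\frac7{3375}\,\mu\sigma\ge\frac{\mu\sigma}{1800}.$$
The middle inequality follows by evaluating the concave function of $z$ at the two endpoints. ∎

## Appendix C. Gap Between the Achievable Rates and the Lower Bounds

We prove (3). Fix $(R_1,R_2)\in\mathcal R^\star$.

First consider two simple choices of $(\alpha,\beta)$ in (2).

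* The choice $(a,1/2)$ gives $\bar R_1\le b\min\{J_1,2b/m\}$ and $\bar R_2\le2\sigma_2$.
* The choice $(1,1)$ gives $\bar R_1=b\min\{J_1,K_2/a\}$ and $\bar R_2\le\sigma_2$.

One of the two therefore has $\bar R_1\le b\sigma_1$ and $\bar R_2\le2\sigma_2$. By Lemma 1(b) and (c), that choice satisfies
$$\bar R_1\le\max\{36R_1,\ 12b\},\qquad\bar R_2\le\max\{18R_2,\ 6\}.\tag{13}$$

### Regime I: $m\le3b/4$

Lemma 1(a) gives $R_1\ge b/4$ and $R_2\ge1/4$. So (13) yields $\bar R_1\le48R_1$ and $\bar R_2\le24R_2$.

### Regime II: $m>3b/4$

Set
$$u=\min\{b/2,\ b\mu,\ 1000R_1\},\qquad y=\delta+u=m-(b-u).$$
Each entry of the minimum is at least $b-m$. For the first entry this follows from $m>3b/4$, for the second from $b\le1$, and for the third from Lemma 1(a). Hence $0\le y\le m$.

Choose $\alpha=a$ and $\beta=y/m$. Then $(1-\beta)m=b-u$. Since $u\le b/2$, we have $f_J(b,b-u)\le2u$ for every $J$. In particular,
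$$\bar R_1\le2u\le2000R_1 .$$

For the second link, $a-y=\mu-u\le\mu$ and $2u\le2\mu\le2R_2$. If $a=0$, the first term of (2b) vanishes and $\bar R_2\le2R_2$. Otherwise,
$$\bar R_2\le\mu\min\{J_2,a/y\}+2R_2.\tag{14}$$
There are three cases.

1. If $u=b/2$, then $y=m-b/2>m/3$. By Lemma 1(c), the first term of (14) is at most $3\mu\sigma_2\le27R_2$.
2. If $u=b\mu$, then $y=am$. The first term equals $\mu\sigma_2\le9R_2$.
3. If $u=1000R_1$, then $y=\delta+1000R_1$ and $a=\mu+\delta\le\mu+y$. By Lemma 1(a) and Theorem 2, the first term is at most $\mu+\mu\min\{J_2,\mu/y\}\le1801R_2$.

In all cases $\bar R_2\le1803R_2$. The two regimes cover all memory sizes, which proves (3). ∎

*Proof of the remark in Section IV.* If $m\le1/2$, then $R_2\ge1/2$, and (13) gives the claim. If $m>1/2$, take $\alpha=\beta=a$. Then $\bar R_1\le b\mu/m\le1$ and $\bar R_2=\mu\sigma_2\le2\mu\le2R_2$. ∎
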